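# A Short Convergence Analysis of Communication-Efficient Federated Generalized Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized canonical correlation analysis (GCCA) extracts one shared representation from several views of a data set. When the views are held by different agents, the `CuteMaxVar` algorithm of Shrestha and Fu computes this representation using compressed messages in both directions. Their main result is that the algorithm approaches criticality at a sublinear rate, for linear and deep GCCA alike. This work gives a short, self-contained proof. The two compression errors enter the cost through products of the same form, so they can be absorbed together by completing one square. No Lyapunov function or compatibility condition between the step sizes is needed. The resulting inequality gives the asymptotic guarantee under weaker hypotheses. It also gives the $\mathcal O(1/\sqrt R)$ rate with explicit constants and without the original exponential dependence on the number of views. The guarantee for the linear case is recovered as well, together with a version whose error radius vanishes with the noise.

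## I. Introduction

*Generalized canonical correlation analysis* (GCCA) maps several views of the same entities into a common low-dimensional space. In the *maximum variance* (MAX-VAR) formulation, each transformed view is fitted to one matrix with orthonormal columns. The transformations may be linear maps or neural networks. Alternating between the transformations and the common matrix gives a scalable algorithm [2] in which the raw views never leave their owners.

Shrestha and Fu [1] made this scheme communication-efficient. In their algorithm, `CuteMaxVar`, the nodes run stochastic gradient descent (SGD), the server takes a proximal step, and both sides send compressed corrections. Their main result is convergence to critical points, in an asymptotic form and with a rate [1, Theorems 1 and 2]. A further theorem concerns global optimality in the linear case [1, Theorem 3].

**Convergence Analysis Challenge.** Each side of the network works with an inexact copy of the other side's variable. The usual analysis bounds the resulting bias by a squared compression error. That term must then be dominated by the descent of the algorithm. In [1], this route involves an unrolled error recursion, a surrogate objective, a condition coupling the two step sizes, and a separate argument that the condition can be met.

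**Contributions.** We keep the compression errors to the first power and estimate them only after summing over the rounds.

- **A Single Descent Inequality.** The total cost of compression, in either direction, is at most a constant times the product of two norms: that of the node step sizes and that of the server's movements. The proximal term absorbs this product whatever the step sizes are.
- **Convergence Guarantees.** Both critical-point theorems of [1] follow. The asymptotic theorem holds for all bounded, nonsummable server steps. In the rate, a factor exponential in the number of views disappears. We also treat the linear case. No lemma of [1] and no external convergence theorem is used.

**Related Work.** We know of no proof of these guarantees other than that in [1]. The stationarity measure and the view of the linear case as a noisy orthogonal iteration come from [1], [2]. The compression recursion is the "Markov compressor" of EF21 [3]. Our Lemma 1 is a summed form of its distortion bound, with the same constant, and is not new.

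Extensions of EF21 cover proximal steps and bidirectional compression [4], compressed representations [5], and orthogonality constraints [6]. Optimal Lyapunov functions are constructed in [7]. These works concern other algorithms. The closest analyses, [3]–[5], track squared errors and need a compression-dependent step size threshold. In return, they avoid the second moment bound that [1] assumes and that we exploit.

Taking norms of whole error sequences is familiar from small-gain arguments [8]. The upcrossing argument in Appendix B adapts a standard device; see [9]. Appendix D follows the principal-angle approach of Hardt and Price [10].

**Notation.** $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. $\mathcal R(X)$ is the range of $X$, $X^\dagger$ is its pseudo-inverse, and $\mathbf I$ is an identity matrix. For a random matrix $Z$ and a scalar sequence $(z_r)$, we write
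$$
\|Z\|_{\mathbb E}=\big(\mathbb E\|Z\|_{\rm F}^2\big)^{1/2},\qquad \|z\|_R=\Big(\sum_{r=0}^R z_r^2\Big)^{1/2}.
$$

## II. Background

This section recalls the problem and the algorithm of [1].

### A. Linear and Deep MAX-VAR GCCA

Node $i\in\{1,\dots,I\}$ holds a view $X_i\in\mathbb R^{J\times N_i}$. It computes a representation $M_i(\theta_i)\in\mathbb R^{J\times K}$, which is either $X_iQ_i$ with $\theta_i={\rm vec}(Q_i)$, or the output of a neural network with weights $\theta_i$. The problem is
$$
\min_{\theta,\;G\in\mathcal G}\ f(\theta,G)=\sum_{i=1}^I f_i(\theta_i,G),\qquad f_i(\theta_i,G)=\tfrac12\|M_i(\theta_i)-G\|_{\rm F}^2, \tag{1}
$$
where $\mathcal G=\{G\in\mathbb R^{J\times K}:G^\top G=\mathbf I,\ G^\top\mathbf 1=0\}$. We write $\nabla f_i$ for the gradient with respect to $\theta_i$.

### B. The `CuteMaxVar` Algorithm

Let $M_i^{(r)}=M_i(\theta_i^{(r)})$, and let $\mathcal C$ be a possibly random compressor. Hats mark the copies held by the receivers. The algorithm starts from a fixed point $(\theta^{(0)},G^{(0)})$ with $G^{(0)}\in\mathcal G$, $\widehat M_i^{(0)}=M_i^{(0)}$ and $\widehat G^{(0)}=G^{(0)}$. Round $r$ consists of
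$$
\theta_i^{(r,t+1)}=\theta_i^{(r,t)}-a_r\,g_i^{(r,t)},\qquad t=0,\dots,T-1, \tag{2a}
$$
$$
\widehat M_i^{(r+1)}=\widehat M_i^{(r)}+\mathcal C\big(M_i^{(r+1)}-\widehat M_i^{(r)}\big), \tag{2b}
$$
$$
G^{(r+1)}\in\arg\min_{G\in\mathcal G}\ \sum_{i=1}^I\tfrac12\|\widehat M_i^{(r+1)}-G\|_{\rm F}^2+\tfrac1{2b_r}\|G-G^{(r)}\|_{\rm F}^2, \tag{2c}
$$
$$
\widehat G^{(r+1)}=\widehat G^{(r)}+\mathcal C\big(G^{(r+1)}-\widehat G^{(r)}\big). \tag{2d}
$$
Here $\theta_i^{(r,0)}=\theta_i^{(r)}$, $\theta_i^{(r+1)}=\theta_i^{(r,T)}$, and $g_i^{(r,t)}$ is a stochastic gradient. The deterministic step sizes $a_r,b_r>0$ are called $\alpha_\theta^{(r)},\alpha_G^{(r)}$ in [1].

Put $S^{(r)}=\sum_iM_i^{(r)}$ and $\widehat S^{(r)}=\sum_i\widehat M_i^{(r)}$. The normal space of the manifold $\mathcal G$ at $G$ consists of the matrices $G\Lambda+\mathbf 1\boldsymbol\lambda^\top$ with $\Lambda$ symmetric and $\boldsymbol\lambda\in\mathbb R^K$. Hence (2c) has Lagrange multipliers satisfying
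$$
IG^{(r+1)}+W^{(r+1)}=\widehat S^{(r+1)}-\frac{G^{(r+1)}-G^{(r)}}{b_r}, \tag{3}
$$
where $W^{(r+1)}=G^{(r+1)}\Lambda^{(r+1)}+\mathbf 1(\boldsymbol\lambda^{(r+1)})^\top$. As in [1], the residuals below use these multipliers. (The corresponding condition in [1] has $IG^{(r)}$ on the left and $\boldsymbol\lambda\mathbf 1^\top$ for the last term of $W$. Equation (3) corrects both.)

## III. Convergence Analysis

We use the following assumptions throughout.

**Assumption 1 (Lipschitz Gradients).** Each $M_i$ is differentiable. The gradient $\nabla f_i(\theta_i,G)$ is $L$-Lipschitz in $\theta_i$ for every $G\in\mathcal G$, and $L$-Lipschitz in $G\in\mathbb R^{J\times K}$ for every $\theta_i$.

**Assumption 2 (Stochastic Gradients).** Given the past, $g_i^{(r,t)}$ has mean $\widehat\nabla_i^{(r,t)}:=\nabla f_i(\theta_i^{(r,t)},\widehat G^{(r)})$ and second moment at most $\sigma^2$.

**Assumption 3 ($\delta$-Compressor).** For some $\delta\in(0,1]$, every call of the compressor satisfies $\mathbb E[\|\mathcal C(\Delta)-\Delta\|_{\rm F}^2\mid\text{past}]\le(1-\delta)\|\Delta\|_{\rm F}^2$.

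These are the standing hypotheses of [1], except that Assumption 1 is weaker than the joint Lipschitz condition used there. It is needed only for $\theta_i$ in a convex set containing the iterates.

Define the constants
$$
m=ITL\sigma,\qquad \rho=\sqrt{1-\delta},\qquad \chi=\frac{\rho}{1-\rho}\le\frac{2\sqrt{1-\delta}}{\delta}.
$$
The server's movement, the downlink error and the uplink error are measured by
$$
d_r=\|G^{(r+1)}-G^{(r)}\|_{\mathbb E},\quad p_r=\|\widehat G^{(r)}-G^{(r)}\|_{\mathbb E},\quad u_r=\|\widehat S^{(r+1)}-S^{(r+1)}\|_{\mathbb E}.
$$
With $\nabla_i^{(r,t)}=\nabla f_i(\theta_i^{(r,t)},G^{(r)})$, Assumptions 1 and 2 give
$$
\|\widehat\nabla_i^{(r,t)}\|_{\mathbb E}\le\sigma,\qquad \|\nabla_i^{(r,t)}-\widehat\nabla_i^{(r,t)}\|_{\mathbb E}\le Lp_r,\qquad \|\theta_i^{(r+1)}-\theta_i^{(r)}\|_{\mathbb E}\le T\sigma a_r. \tag{4}
$$
Moreover, $\nabla f_i(\theta_i,G)=DM_i(\theta_i)^*(M_i(\theta_i)-G)$, where $DM_i^*$ is the adjoint of the Jacobian. Lipschitz continuity in $G$ therefore bounds the operator norm of $DM_i$ by $L$, so $M_i$ is $L$-Lipschitz. In particular, all iterates are square integrable and all expectations below are finite.

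**Lemma 1 (Cumulative Compression Error).** *For every $R\ge0$,*
$$
\|p\|_R\le\chi\|d\|_R\qquad\text{and}\qquad\|u\|_R\le\chi m\|a\|_R.
$$

The sum over rounds matters. The bound in [1, Lemma 1] involves the current round alone, but the errors have memory. For $\mathcal C(\Delta)=\Delta/2$, a signal that moves once and then stops leaves a nonzero error in every later round.

Let $F_r=\mathbb Ef(\theta^{(r)},G^{(r)})\ge0$ and $A_r=\sum_{i,t}\|\widehat\nabla_i^{(r,t)}\|_{\mathbb E}^2$. The next lemma is the core of the analysis.

**Lemma 2 (Descent Inequality).** *If $b_r\le\bar b$ for all $r$, then for every $R\ge0$,*
$$
\sum_{r=0}^R\Big(a_rA_r+\frac{d_r^2}{4b_r}\Big)\le B_R:=F_0-F_{R+1}+\Big(\frac{m\sigma}2+4\bar b\chi^2m^2\Big)\|a\|_R^2. \tag{5}
$$

Both lemmas are proved in Appendix A.

### A. Convergence to Critical Points

For $r\ge1$, consider the residual
$$
\Phi^{(r)}=\Big(\nabla_\theta f(\theta^{(r)},G^{(r)}),\ \ IG^{(r)}-S^{(r)}+W^{(r)}\Big). \tag{6}
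$$
The iterates are feasible, so $\Phi^{(r)}=0$ makes $(\theta^{(r)},G^{(r)})$ a Karush–Kuhn–Tucker point of (1).

**Theorem 1 (Asymptotic Convergence).** *Suppose that $\sum_ra_r=\sum_rb_r=\infty$, $\sum_ra_r^2<\infty$ and $\sup_rb_r<\infty$. Then*
$$
\liminf_{r\to\infty}\ \mathbb E\|\Phi^{(r)}\|_{\rm F}^2=0.
$$

The proof is in Appendix B. The conclusion is the formula by which [1, Theorem 1] defines convergence on average. That theorem assumes $a_r\le1/L$ and
$$
v_r:=\frac1{2b_r}-I-\frac{2TIL^2(1-\delta)}{\delta^2}\,a_{r+1}>0.
$$
It also requires $(a_r)$ and $(b_r^2v_r)$ to be square summable but not summable. These conditions imply ours, because $v_r>0$ gives $b_r<1/(2I)$, and $b_r^2v_r\le b_r/2$.

The last step of the proof in [1] bounds the lower limit of a sum by the sum of the lower limits. This is not valid in general, since the two blocks of (6) could be small at different times. Appendix B closes this gap.

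The rate is stated for the measure used in [1]:
$$
\Gamma^{(r)}=\sum_{t=0}^{T-1}\sum_{i=1}^I\|\nabla_i^{(r,t)}\|_{\rm F}^2+\big\|IG^{(r)}-S^{(r+1)}+W^{(r+1)}\big\|_{\rm F}^2. \tag{7}
$$

**Theorem 2 (Convergence Rate).** *Fix $R\ge0$ and let $a_r=b_r=\tau/\sqrt{R+1}$, where*
$$
\tau=\frac{\min\{1,1/L\}}{I+\sqrt{I^2+c}},\qquad c=\frac{4TIL^2(1-\delta)}{\delta^2}.
$$
*Then*
$$
\frac1{R+1}\sum_{r=0}^R\mathbb E\,\Gamma^{(r)}\le\frac{18\,(F_0-F_{R+1})}{\tau\sqrt{R+1}}+\frac{9\tau ITL\sigma^2}{\sqrt{R+1}}+\frac{74\,T^2(1-\delta)\sigma^2}{\delta^2(R+1)}. \tag{8}
$$

The proof is in Appendix C. The step size is exactly that of [1, Theorem 2], since $(I/c)(\sqrt{1+c/I^2}-1)=1/(I+\sqrt{I^2+c})$. The bound given there is
$$
\mathcal O\Big(\frac1{\sqrt{R+1}}\Big)(F_0-F_{R+1})+\mathcal O\Big(\frac1{\sqrt{R+1}}\Big)IT\sigma^2\Big(\frac L2+\frac{(4+2^{I+1})(1-\delta)}{\delta^2}\Big),
$$
with hidden constants depending on $I,T,L,\delta$. Inequality (8) implies it term by term. In addition, the factor $2^{I+1}$ is gone and the last term decays as $1/R$.

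### B. Global Optimality and Geometric Rate of the Linear Case

Now let $M_i=X_iQ_i$, with centered views of full column rank. Let $\lambda_1\ge\dots\ge\lambda_J\ge0$ be the eigenvalues of $P=\sum_iX_iX_i^\dagger$. Let $U_1$ hold the first $K$ orthonormal eigenvectors and $U_2$ the others. An optimal $G$ spans $\mathcal R(U_1)$ [2]. Define $\gamma_r\in[0,\pi/2]$ by
$$
\sin\gamma_r=\|U_2^\top G^{(r)}\|_2={\rm dist}\big(\mathcal R(G^{(r)}),\mathcal R(U_1)\big),
$$
so that $\cos\gamma_r=\sigma_{\min}(U_1^\top G^{(r)})$. In this subsection we allow $b_r=\infty$, which removes the proximal term.

**Theorem 3 (Global Optimality of the Linear Case).** *Suppose that $\lambda_K>\lambda_{K+1}$, $\cos\gamma_0>0$, and $\mathbb E\|Q_i^{(s+1)}-X_i^\dagger G^{(s)}\|_2\le\kappa$ for all $i,s$. Let $r\ge1$.*

*(a) With probability one,*
$$
\sin\gamma_r\le\Big(\frac{\lambda_{K+1}}{\lambda_K}\Big)^r\tan\gamma_0+\frac{\lambda_K}{\lambda_K-\lambda_{K+1}}.
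$$

*(b) Put $n_r=r\kappa\sum_i\sigma_{\max}(X_i)+\chi m\sqrt r\,\|a\|_{r-1}$. For every $\omega\in(0,1)$, with probability at least $1-\omega$,*
$$
\sin\gamma_r\le\tan\gamma_0\prod_{s=0}^{r-1}\frac{\lambda_{K+1}+1/b_s}{\lambda_K+1/b_s}+\frac{\max\{2,\sec^2\gamma_0\}}{\lambda_K-\lambda_{K+1}}\cdot\frac{n_r}{\omega}. \tag{9}
$$

Part (a) implies [1, Theorem 3] as printed, where the radius is $\mathcal O(\lambda_K/(\lambda_K-\lambda_{K+1}))$. It holds for a trivial reason: $\sin\gamma_r\le1\le\lambda_K/(\lambda_K-\lambda_{K+1})$.

Part (b), proved in Appendix D, is the informative statement, because its radius tends to zero as $\kappa\to0$ and $\delta\to1$. The proof in [1] omits the proximal term. In that case the product in (9) is exactly $(\lambda_{K+1}/\lambda_K)^r$. With the proximal term, the noiseless algorithm is orthogonal iteration with the matrices $P+\mathbf I/b_s$, which explains the shift.

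## IV. Conclusion

We derived the critical-point guarantees of `CuteMaxVar` from one descent inequality. The bounded second moment makes the downlink error enter linearly, and the constraint $G^\top G=\mathbf I$ makes the server's objective affine up to its proximal term. The two compression errors then cost the same amount, and the proximal term pays for both. This removes the step size coupling and the exponential factor of the original analysis.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $V$ stand for $G$ or for one of the $M_i$. Put $e_r=\|\widehat V^{(r)}-V^{(r)}\|_{\mathbb E}$ and $z_r=\|V^{(r+1)}-V^{(r)}\|_{\mathbb E}$. Assumption 3 and the triangle inequality give
$$
e_{r+1}\le\rho\,\|V^{(r+1)}-\widehat V^{(r)}\|_{\mathbb E}\le\rho\,(e_r+z_r).
$$
Take Euclidean norms over $r=0,\dots,R$. Since $e_0=0$, we get $\|e\|_{R+1}\le\rho(\|e\|_{R+1}+\|z\|_R)$, that is, $\|e\|_{R+1}\le\chi\|z\|_R$.

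For $V=G$, this gives the first claim. For $V=M_i$, we have $z_r\le LT\sigma a_r$ by (4), and adding over $i$ gives the second. ∎

### B. Proof of Lemma 2

*The $\theta$-update.* The function $f_i(\cdot,G^{(r)})$ has an $L$-Lipschitz gradient. By Assumption 2 and (4), one step of (2a) changes its expectation by at most
$$
-a_r\,\mathbb E\langle\nabla_i^{(r,t)},\widehat\nabla_i^{(r,t)}\rangle+\tfrac12L\sigma^2a_r^2\ \le\ -a_r\|\widehat\nabla_i^{(r,t)}\|_{\mathbb E}^2+L\sigma a_rp_r+\tfrac12L\sigma^2a_r^2.
$$

*The $G$-update.* Write $D=G^{(r+1)}-G^{(r)}$, and note that $\|G\|_{\rm F}$ is constant on $\mathcal G$. Comparing $G^{(r+1)}$ with $G^{(r)}$ in (2c) gives $\langle\widehat S^{(r+1)},D\rangle\ge\|D\|_{\rm F}^2/(2b_r)$. The expected change of $f(\theta^{(r+1)},\cdot)$ is therefore
$$
-\mathbb E\langle S^{(r+1)},D\rangle\le-\frac{d_r^2}{2b_r}+u_rd_r.
$$

*Putting together.* Adding all the updates of rounds $0,\dots,R$ gives
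$$
\sum_{r=0}^R\Big(a_rA_r+\frac{d_r^2}{2b_r}\Big)\le F_0-F_{R+1}+\frac{m\sigma}2\|a\|_R^2+\sum_{r=0}^R(ma_rp_r+u_rd_r).
$$
By the Cauchy–Schwarz inequality and Lemma 1, the last sum is at most
$$
2\chi m\|a\|_R\|d\|_R\le4\bar b\chi^2m^2\|a\|_R^2+\frac{\|d\|_R^2}{4\bar b}.
$$
Since $b_r\le\bar b$, moving the final term to the left proves (5). ∎

## Appendix B: Proof of Theorem 1

Let $x_r=\|\nabla_\theta f(\theta^{(r)},G^{(r)})\|_{\mathbb E}$ and $h_r=d_r/b_r$. The numbers $B_R$ are bounded above, so (5) shows that $(d_r)$ is square summable. By Lemma 1, so are $(p_r)$ and $(u_r)$. Since $x_r^2\le2A_r+2IL^2p_r^2$ by (4), inequality (5) also yields
$$
\sum_r\big(a_rx_r^2+b_rh_r^2\big)<\infty. \tag{10}
$$
Assumption 1 and (4) give
$$
|x_{r+1}-x_r|\le ma_r+ILd_r\longrightarrow0. \tag{11}
$$
By (3), $\|\Phi^{(r+1)}\|_{\mathbb E}\le x_{r+1}+u_r+h_r$. It thus suffices to show that $\liminf_r(x_r+h_r)=0$.

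Suppose instead that $x_r+h_r\ge3\epsilon>0$ for all large $r$. Neither step size sequence is summable, so (10) forces $x_r<\epsilon$ infinitely often and $h_r<\epsilon$ infinitely often. The latter gives $x_r>2\epsilon$ infinitely often. Hence $(x_r)$ crosses the interval $[\epsilon,2\epsilon]$ upward infinitely many times.

Let $\mathcal N=\{r:\epsilon\le x_r\le2\epsilon\}$. By (11), the step entering the interval is eventually shorter than $\epsilon/2$. Each late crossing therefore contributes at least $\epsilon/2$ to $\sum_{r\in\mathcal N}|x_{r+1}-x_r|$, and this sum diverges.

However, for large $r\in\mathcal N$, both $x_r$ and $h_r$ are at least $\epsilon$. Then $a_r\le a_rx_r^2/\epsilon^2$ and $d_r\le b_rh_r^2/\epsilon$. By (10) and (11), the same sum converges, a contradiction. ∎

## Appendix C: Proof of Theorem 2

Let $\alpha=\tau/\sqrt{R+1}$, so that $\|a\|_R=\tau$. By (3), the last matrix in (7) equals
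$$
\widehat S^{(r+1)}-S^{(r+1)}-(I+1/\alpha)\big(G^{(r+1)}-G^{(r)}\big).
$$
Together with (4), this gives
$$
\mathbb E\,\Gamma^{(r)}\le2A_r+2ITL^2p_r^2+2u_r^2+2(I+1/\alpha)^2d_r^2.
$$
We have $ITL^2\chi^2\le c$. Also, $1/(I+\sqrt{I^2+c})$ is the positive root of $cz^2+2Iz=1$. Thus $c\alpha^2+2I\alpha\le1$, and so $c\alpha^2+(1+I\alpha)^2\le9/4$. Summing over $r$ and applying Lemmas 1 and 2 with $\bar b=\alpha$, we obtain
$$
\begin{aligned}
\sum_{r=0}^R\mathbb E\,\Gamma^{(r)}
&\le2\sum_{r=0}^RA_r+\frac{9\|d\|_R^2}{2\alpha^2}+2\chi^2m^2\tau^2
\ \le\ \frac{18B_R}{\alpha}+2\chi^2m^2\tau^2\\
&=\frac{18(F_0-F_{R+1})+9m\sigma\tau^2}{\alpha}+74\chi^2m^2\tau^2.
\end{aligned}
$$
Finally, $IL\tau\le1/2$ gives $\chi^2m^2\tau^2\le T^2\sigma^2(1-\delta)/\delta^2$. Dividing by $R+1$ proves (8). ∎

## Appendix D: Proof of Theorem 3(b)

*The noise.* Let $\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/J$. Since the views are centered,
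$$
Y_s:=\Pi\widehat S^{(s+1)}+G^{(s)}/b_s=(P+\mathbf I/b_s)G^{(s)}+E_s,
$$
where
$$
E_s=\Pi\big(\widehat S^{(s+1)}-S^{(s+1)}\big)+\sum_iX_i\big(Q_i^{(s+1)}-X_i^\dagger G^{(s)}\big).
$$
Multiplying (3) by $\Pi$ shows that $\mathcal R(Y_s)\subseteq\mathcal R(G^{(s+1)})$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E\sum_{s<r}\|E_s\|_2\le n_r$. By Markov's inequality, with probability at least $1-\omega$ we have $\|E_s\|_2\le\epsilon:=n_r/\omega$ for all $s<r$. We work on this event.

*One round.* Put $\mu_s=\lambda_K+1/b_s$ and $\nu_s=\lambda_{K+1}+1/b_s$. There is a unit vector $w$ such that $y=Y_sw$ satisfies
$$
\sin\gamma_{s+1}\,\|U_1^\top y\|_2=\cos\gamma_{s+1}\,\|U_2^\top y\|_2.
$$
Indeed, if $Y_s$ has rank $K$, choose $y\in\mathcal R(G^{(s+1)})$ at the largest angle from $\mathcal R(U_1)$. Otherwise choose $w$ in the kernel of $Y_s$. With $e=E_sw$,
$$
\|U_1^\top y\|_2\ge\mu_s\cos\gamma_s-\|U_1^\top e\|_2,\qquad\|U_2^\top y\|_2\le\nu_s\sin\gamma_s+\|U_2^\top e\|_2.
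$$
Substituting these bounds and applying the Cauchy–Schwarz inequality to the two noise terms gives
$$
\mu_s\sin\gamma_{s+1}\cos\gamma_s-\nu_s\cos\gamma_{s+1}\sin\gamma_s\le\epsilon. \tag{12}
$$

*Iteration.* Let $\phi=\max\{\gamma_0,\pi/4\}$ and $\eta=\lambda_K-\lambda_{K+1}=\mu_s-\nu_s$. The radius in (9) is $C=\epsilon/(\eta\cos^2\phi)$. If $C\ge1$, there is nothing to prove. Otherwise $\epsilon<\eta\cos^2\phi\le\eta\sin\phi\cos\phi$.

If $\gamma_s\le\phi<\gamma_{s+1}$, the left side of (12) would be at least $\eta\sin\phi\cos\phi$, which is impossible. Hence $\gamma_s\le\phi$ for all $s\le r$. Dividing (12) by $\mu_s\cos\gamma_s\cos\gamma_{s+1}$ now gives
$$
\tan\gamma_{s+1}-C\le\frac{\nu_s}{\mu_s}\,(\tan\gamma_s-C).
$$
Iterating and using $\sin\gamma_r\le\tan\gamma_r$ proves (9). ∎
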